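\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\pl}{\textsc{pathlength}}
\newcommand{\reg}{\textsc{regret}}

\title{Optimal pathlength regret by completing squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a disturbance changes slowly, an online controller should do nearly as well as one that knows the future. Goel and Hassibi studied when the regret of a linear-quadratic controller can be kept below $\gamma^2$ times the pathlength of the disturbance, using two spectral factorizations and the $H_\infty$ control theorem. We solve the same problem, for causal and strictly causal controllers, by completing two squares in the time domain. The only result we import is the solvability of the LQR Riccati equation. The optimal $\gamma^2$ turns out to be the largest eigenvalue of a Gramian, and a single explicit controller meets every feasible level. We also show that the Riccati characterization stated by Goel and Hassibi needs a correction, because its stability condition never holds, and we deduce the corrected statement.
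\end{abstract}

\section{Introduction}
The best control action at a given time depends on disturbances that have not yet occurred. An online controller must guess them, and it pays for its errors with regret against the clairvoyant controller. The guess is easy when the disturbance barely moves. It is therefore reasonable to compare regret with pathlength, the sum of the squared increments of the disturbance, and to look for the best constant in the comparison.

The main theorem of Goel and Hassibi \cite[Theorem 3]{GH} gives a test for whether a constant $\gamma^2$ is achievable, together with a controller that achieves it. Its proof factors the offline cost, factors the sum of that cost and the pathlength, and applies the $H_\infty$ control theorem to an enlarged system. Three Riccati equations are involved, one of them indefinite, and the best constant is found by bisection. How much of this machinery does the problem need?

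\subsection{Contributions of this paper}
In Section \ref{sec:control} we solve the problem with no spectral factorization, no $H_\infty$ theory and no appeal to Nehari's theorem. The idea is to treat the increments of the disturbance as the input. One completed square shows that regret is the error in predicting a weighted sum of future increments. A second completed square produces a predictor, and an explicit family of disturbances shows that no predictor is better. We assume only stabilizability and detectability, as in \cite{GH}. Both information patterns are handled at once, and the lower bound covers nonlinear and time-varying controllers.

Section \ref{sec:control} is a complete solution on its own. In Section \ref{sec:riccati} we translate it into the Riccati form used in \cite{GH}, again without citing $H_\infty$ theory. That form cannot be proved verbatim: it requires a certain closed-loop matrix to be stable, and we show that this matrix always has the eigenvalue $1$. Once eigenvalues on the unit circle are allowed, the causal statement is true with the same equation and the same controller, and we prove it. We also prove the strictly causal statement, after correcting its side condition and gain. An example in Section \ref{sec:examples} shows that each correction is needed. The separate filtering theorem of \cite{GH} is not treated here.

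\subsection{Related work}
The closest work is that of Sabag, Goel, Lale and Hassibi \cite{SGLH}, who reduced regret measured against the \emph{energy} of the disturbance to the Nehari problem \cite{N}. Our predictor is their state-space Nehari solution in normalized coordinates. We verify it directly by a one-step inequality, in the spirit of Parrott's completion argument \cite{P}. Our lower bound starts, as theirs does, from a disturbance that vanishes in the past. Their reduction was extended to weighted energies in \cite{SLH}, but the weight must have a boundedly invertible factor, which excludes pathlength. The factorization and $H_\infty$ approach is used again in \cite{GH2} for pathlength regret under measurement feedback, and in \cite{LS} for robust regret.

The identity expressing regret as a sum of squares is known; see \cite{FS}, and \cite{GH0} for the form of the offline policy. Our passage to increments is a time-domain version of the division by $1-z^{-1}$ that Goel and Hassibi use for filtering \cite[Section 4]{GH}, though not for control.

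\section{Preliminaries}

\subsection{Signals and pathlength}
A \emph{signal} is a square-summable sequence of real vectors indexed by $\mathbb{Z}$, with norm $\|\cdot\|_2$. For a disturbance signal $w$ we write
$$d_t = w_t - w_{t-1}, \qquad \pl(w) = \|d\|_2^2 .$$
The pathlength of a nonzero signal is positive. A matrix is \emph{stable} if its eigenvalues lie in the open unit disk. A forward or backward recursion with a stable matrix, driven by a signal, has exactly one square-summable solution, and we always mean that one. For a forward recursion whose input starts at a finite time, this amounts to starting from zero.

\subsection{Control setting}
The system is
$$x_{t+1} = Ax_t + B_uu_t + B_ww_t, \qquad x_t\in\mathbb{R}^n,\quad u_t\in\mathbb{R}^m,\quad w_t\in\mathbb{R}^p,$$
and the cost is $\sum_t (\|Lx_t\|^2 + \|u_t\|^2)$. A stage cost $x^*Qx+u^*Ru$ with $Q\succeq0$ and $R\succ0$ reduces to this one: take $L=Q^{1/2}$, replace $B_u$ by $B_uR^{-1/2}$, and multiply the resulting control by $R^{-1/2}$. Throughout, $(A,B_u)$ is stabilizable and $(A,L)$ is detectable.

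A \emph{trajectory} for $w$ is a pair of signals $(x,u)$ obeying the dynamics. (For a system started at rest, finite cost already makes $x$ a signal, by detectability.) The least cost of a trajectory is $OPT(w)$, and the regret of a trajectory is its cost minus $OPT(w)$. A \emph{controller} is any map from disturbances to trajectories that sends zero to zero and in which $x_t$ depends only on $\{w_s\}_{s<t}$. It is \emph{causal} if $u_t$ depends only on $\{w_s\}_{s\le t}$, and \emph{strictly causal} if $u_t$ depends only on $\{w_s\}_{s<t}$.

\begin{problem}[Pathlength-optimal control \cite{GH}]
For $\gamma>0$, decide whether some causal, or strictly causal, controller satisfies
\begin{equation}\label{goal}
\reg(w) < \gamma^2\,\pl(w) \quad\text{for every signal } w\neq0,
\end{equation}
and construct one if so.
\end{problem}

The case $w=0$ is excluded because both sides vanish there. We use one standard result.

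\begin{fact}[LQR Riccati equation; see {\cite[Appendix E]{KSH}}]\label{lqr}
If $(A,B_u)$ is stabilizable and $(A,L)$ is detectable, there is a matrix $P\succeq0$ with
$$P = L^*L + A^*PA - K^*HK, \qquad H = I+B_u^*PB_u,\qquad K = H^{-1}B_u^*PA,$$
such that $A_K = A-B_uK$ is stable.
\end{fact}

\subsection{Notation}
We write $\|x\|_M^2 = x^*Mx$ for any symmetric $M$, and $M^\dagger$ for the pseudoinverse. We set $j=1$ in the causal setting and $j=0$ in the strictly causal setting, so that $u_t$ may depend on $\{w_s\}_{s<t+j}$.

\section{Pathlength-optimal control}\label{sec:control}
Let $D=(I-A_K^*)^{-1}PB_w$, solve the Lyapunov equation $\Pi=A_K^*\Pi A_K+DD^*$, and write $\Pi=SS^*$ with $S$ of full column rank. The range of $S$ is spanned by the columns of $(A_K^*)^kD$, $k\ge0$, so there are unique matrices $F,G$ with
$$SF=A_K^*S,\qquad SG=D.$$
The matrix $F$ is stable, since its eigenvalues are eigenvalues of $A_K^*$, and the Lyapunov equation becomes
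\begin{equation}\label{norm}
FF^*+GG^*=I.
\end{equation}
Finally, put $C=H^{-1/2}B_u^*SF^j$, solve $Z=F^*ZF+C^*C$, and define
$$\gamma_\star=\sqrt{\lambda_{\max}(Z)},\qquad V=\gamma_\star^2I-F^*ZF,\qquad J=V^\dagger F^*ZG.$$
If $D=0$, these matrices are empty and we set $\gamma_\star=0$.

\begin{theorem}\label{main}
In either setting, a controller satisfying \eqref{goal} exists if and only if $\gamma>\gamma_\star$. The controller
$$u_t=-Kx_t-H^{-1}B_u^*\big(Dw_{t+j-1}+SF^j\hat h_{t+j}\big),\qquad \hat h_{t+1}=F^*\hat h_t+J(d_t-G^*\hat h_t)$$
is internally stable and has $\reg(w)\le\gamma_\star^2\,\pl(w)$ for all $w$. It therefore satisfies \eqref{goal} for every $\gamma>\gamma_\star$.
\end{theorem}

\begin{proof}
\textbf{Regret is prediction error.} Let $h_t=\sum_{k\ge0}F^kGd_{t+k}$, so that $h_t=Fh_{t+1}+Gd_t$, and put
$$g_t=Dw_{t-1}+Sh_t=Dw_t+SFh_{t+1}.$$
Then $g_t-A_K^*g_{t+1}=(I-A_K^*)Dw_t=PB_ww_t$. Along any trajectory, set
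$$v_t=u_t+Kx_t,\qquad y_t=Ax_t+B_uu_t=A_Kx_t+B_uv_t,\qquad \Phi_t=\|x_t\|_P^2+2x_t^*A_K^*g_t.$$
Substituting $x_{t+1}=y_t+B_ww_t$ gives $\Phi_{t+1}=\|y_t\|_P^2+2y_t^*g_t+c_t$, where $c_t$ depends on $w$ alone. The Riccati equation says that $\|Lx_t\|^2+\|u_t\|^2+\|y_t\|_P^2-\|x_t\|_P^2=\|v_t\|_H^2$. Hence
$$\|Lx_t\|^2+\|u_t\|^2+\Phi_{t+1}-\Phi_t=\|v_t\|_H^2+2v_t^*B_u^*g_t+c_t.$$
Sum over $t$ and complete the square. Since $A_K$ is stable, every signal $v$ comes from a trajectory, so the offline optimum makes the square vanish. Thus
\begin{equation}\label{square}
\reg(w)=\sum_t\|u_t+Kx_t+H^{-1}B_u^*g_t\|_H^2.
\end{equation}
Change variables by writing $u_t=-Kx_t-H^{-1}B_u^*Dw_{t+j-1}-H^{-1/2}a_{t+j}$. Then
\begin{equation}\label{pred}
\reg(w)=\sum_t\|Ch_t-a_t\|^2 .
\end{equation}
In both settings, controllers correspond exactly to maps $w\mapsto a$ between signals that send zero to zero and in which $a_t$ depends only on $\{w_s\}_{s<t}$. The controller in the theorem is $a_t=C\hat h_t$.

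\medskip\noindent\textbf{The upper bound.} By \eqref{norm}, the matrix $[F\ \ G]$ has norm at most $1$. As $Z\preceq\gamma_\star^2I$, the right side of \eqref{key} below is a nonnegative quadratic form in $(y,\delta)$. Its $y$-block is $V$, so $V\succeq0$, and its cross term is $-2y^*F^*ZG\delta$. Nonnegativity puts the columns of $F^*ZG$ in the range of $V$, so $VJ=F^*ZG$. Completing the square in $y$ leaves as remainder the value of the form at $y=J\delta$, which is nonnegative. Therefore
\begin{equation}\label{key}
\|y-J\delta\|_V^2\le\gamma_\star^2\big(\|y\|^2+\|\delta\|^2\big)-\|Fy+G\delta\|_Z^2 .
\end{equation}
Let $e_t=h_t-\hat h_t$, and take $y=h_{t+1}-F^*\hat h_t$ and $\delta=d_t-G^*\hat h_t$. Then $y-J\delta=e_{t+1}$, and \eqref{norm} gives
$$Fy+G\delta=e_t,\qquad \|y\|^2+\|\delta\|^2=\|d_t\|^2+\|h_{t+1}\|^2-\|h_t\|^2+\|e_t\|^2 .$$
Since $\gamma_\star^2I-Z=V-C^*C$, inequality \eqref{key} reads
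$$\|Ce_t\|^2\le\gamma_\star^2\|d_t\|^2+\Psi_{t+1}-\Psi_t,\qquad \Psi_t=\gamma_\star^2\|h_t\|^2-\|e_t\|_V^2 .$$
Summing over $t$ gives the regret bound, provided $F^*-JG^*$ is stable, so that $\hat h$ is a signal.

To check stability, suppose $(F^*-JG^*)z=\lambda z$ with $|\lambda|\ge1$. At $(y,\delta)=(F^*z,G^*z)$, inequality \eqref{key} says $|\lambda|^2\|z\|_V^2\le\|z\|_V^2-\|Cz\|^2$, so $Cz=0$. By \eqref{norm} we have $V(F^*-JG^*)=F^*(\gamma_\star^2I-Z)=F^*(V-C^*C)$. Hence $F^*Vz=\lambda Vz$, and $Vz=0$ because $F$ is stable. It follows that $z^*J=0$, and so $z^*F^*z=\lambda\|z\|^2$. As $\|F\|\le1$, this is the equality case of the Cauchy--Schwarz inequality. Thus $F^*z=\lambda z$, and $z=0$.

\medskip\noindent\textbf{The lower bound.} We may assume $\gamma_\star>0$. Given any controller, we find $w\ne0$ with $\reg(w)\ge\gamma_\star^2\,\pl(w)$. Choose a real unit vector $y$ with $Zy=\gamma_\star^2y$. Let $b_t=G^*(F^*)^ty$ for $t\ge0$, and $b_t=0$ for $t<0$. By \eqref{norm}, $\sum_{k\ge0}F^kGG^*(F^*)^k=I$. Writing $\bar h_t=\sum_{k\ge0}F^kGb_{t+k}$, we obtain
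$$\|b\|_2=1,\qquad \pl(b)=2-2y^*Fy,\qquad \bar h_t=F^{-t}y\quad(t\le0).$$
We would like the increments of $w$ to be $b$, but $w$ must return to zero. So for $0\le\rho<1$ we define $w^\rho_t=\rho w^\rho_{t-1}+b_t$. The increments are $b_t-(1-\rho)w^\rho_{t-1}$, and $\|w^\rho\|_2\le(1-\rho^2)^{-1/2}\sum_t\|b_t\|$. As $\rho\to1$, the increments therefore tend to $b$ in norm, the pathlength tends to $1$, and each $h_t$ tends to $\bar h_t$.

Every $w^\rho$ vanishes for $t<0$ and equals $b_0$ at $t=0$. Hence the controller has $a_t=0$ for $t\le0$, and its $a_1$ does not depend on $\rho$. Keeping the terms $t\le1$ in \eqref{pred}, we get
$$\liminf_{\rho\to1}\reg(w^\rho)\ge\sum_{k\ge0}\|CF^ky\|^2+\|C\bar h_1-a_1\|^2=\gamma_\star^2+\|C\bar h_1-a_1\|^2 .$$
If $a_1\ne C\bar h_1$, we take $\rho$ close to $1$. If $a_1=C\bar h_1$, we take $\rho=0$. Then $w=b$ and $h_t=\bar h_t-\bar h_{t-1}$, and the same terms give
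$$\reg(b)\ge\|y-Fy\|_Z^2+\|Cy\|^2=2y^*Zy-2y^*ZFy=\gamma_\star^2\,\pl(b).$$
In both cases \eqref{goal} fails for every $\gamma\le\gamma_\star$.
\end{proof}

\section{The Riccati characterization}\label{sec:riccati}
We now recover the form in which Goel and Hassibi state their theorem, beginning with their synthetic system. Fact \ref{lqr}, applied to the transposed system, gives $P_1\succeq0$ with
$$P_1=B_uB_u^*+AP_1A^*-K_1\Sigma_1K_1^*,\qquad \Sigma_1=I+LP_1L^*,\qquad K_1=AP_1L^*\Sigma_1^{-1},$$
and $A_1=A-K_1L$ stable. Let $\mu_{t+1}=A_1\mu_t+B_ww_t$ and $\nu_t=(\mu_t,-w_{t-1})$, so that
$$\nu_{t+1}=\tilde A\nu_t+\tilde B_ww_t,\qquad \tilde A=\begin{bmatrix}A_1&0\\0&0\end{bmatrix},\qquad \tilde B_w=\begin{bmatrix}B_w\\-I\end{bmatrix}.$$
The matrices $P_2,K_2,\Sigma_2$ of \cite{GH} are defined by a Riccati equation. Written as an identity in $(\nu_t,w_t)$, it is
\begin{equation}\label{p2}
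\|L\mu_t\|_{\Sigma_1^{-1}}^2+\gamma^2\|d_t\|^2+\|\nu_{t+1}\|_{P_2}^2-\|\nu_t\|_{P_2}^2=\|w_t'\|^2,\qquad w_t'=\Sigma_2^{1/2}(w_t+K_2\nu_t),
\end{equation}
with $\Sigma_2\succ0$ and $\tilde A-\tilde B_wK_2$ stable. The statement in \cite{GH} presupposes such a solution, and so does this section; Theorem \ref{main} does not need one. The state $\xi=(x,\nu)$ obeys $\xi_{t+1}=\hat A\xi_t+\hat B_uu_t+\hat B_ww_t'$, where
$$\hat A=\begin{bmatrix}A&-B_wK_2\\0&\tilde A-\tilde B_wK_2\end{bmatrix},\qquad \hat B_u=\begin{bmatrix}B_u\\0\end{bmatrix},\qquad \hat B_w=\begin{bmatrix}B_w\\\tilde B_w\end{bmatrix}\Sigma_2^{-1/2}.$$
Put $\hat L=[L\ \ 0]$ and $\ell_t=\|\hat L\xi_t\|^2+\|u_t\|^2-\|w_t'\|^2$. Summing \eqref{p2} and using Lemma \ref{opt} of the Appendix, we find that along every trajectory
\begin{equation}\label{sum}
\sum_t\ell_t=\reg(w)-\gamma^2\,\pl(w).
\end{equation}
With $\tilde B=[\hat B_u\ \ \hat B_w]$ and $\tilde R=\operatorname{diag}(I_m,-I_p)$, the Riccati equation in \cite[Theorem 3]{GH} is
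\begin{equation}\label{are}
\hat P=\hat L^*\hat L+\hat A^*\hat P\hat A-\hat K^*\tilde H\hat K,\qquad \tilde H=\tilde R+\tilde B^*\hat P\tilde B,\qquad \hat K=\tilde H^{-1}\tilde B^*\hat P\hat A .
\end{equation}
Its closed-loop matrix is $A_c=\hat A-\tilde B\hat K$. As an identity in $(\xi_t,u_t,w_t')$, the equation says
\begin{equation}\label{eta}
\ell_t+\|\xi_{t+1}\|_{\hat P}^2-\|\xi_t\|_{\hat P}^2=\|\eta_t\|_{\tilde H}^2,\qquad \eta_t=(u_t,w_t')+\hat K\xi_t .
\end{equation}
In both settings, \cite{GH} requires $A_c$ to be stable. Constant disturbances make this impossible.

\begin{proposition}\label{never}
For every symmetric solution of \eqref{are}, the matrix $A_c$ has the eigenvalue $1$.
\end{proposition}

\begin{proof}
The equilibria $(\xi,u,w')$ of the synthetic system are the solutions of $(I-A_c)\xi=\tilde B\eta$, and on them \eqref{eta} gives $\ell=\|\eta\|_{\tilde H}^2$. If $I-A_c$ were invertible, every $\eta$ would occur, and the form $\ell$ would have rank $m+p$ on the space of equilibria.

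Fix an equilibrium. Hold $w$ and $u+Kx$ at their equilibrium values for $N$ rounds, and at zero otherwise. Since $A_K$ and $\tilde A$ are stable, the left side of \eqref{sum} is $N\ell+O(1)$. At most two increments are nonzero, so by \eqref{square} the right side is $N\|u+Kx+H^{-1}B_u^*Dw\|_H^2+O(1)$. Letting $N\to\infty$ shows that $\ell$ has rank at most $m$ on the equilibria.
\end{proof}

Read literally, then, the printed test rejects every $\gamma$, whereas every $\gamma>\gamma_\star$ is feasible. The corrected statement follows. Its causal part differs from \cite{GH} only in condition 1. Its strictly causal part also has a different side condition and gain.

\begin{theorem}[{\cite[Theorem 3]{GH}}, corrected]\label{ric}
A causal controller satisfying \eqref{goal} exists if and only if \eqref{are} has a solution such that
\begin{enumerate}
\item the eigenvalues of $A_c$ lie in the closed unit disk;
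\item $\tilde H$ has the inertia of $\tilde R$;
\item $\hat P\succeq0$.
\end{enumerate}
For any such solution, \eqref{goal} is met by $u_t=-\hat H^{-1}\hat B_u^*\hat P(\hat A\xi_t+\hat B_ww_t')$, where $\hat H=I+\hat B_u^*\hat P\hat B_u$. For strictly causal controllers the same holds, with condition 2 replaced by $\hat B_w^*\hat P\hat B_w\prec I$ and with $u_t=-[I_m\ \ 0]\hat K\xi_t$.
\end{theorem}

\begin{proof}
We use the following observation twice. Let $\hat P\succeq0$, and consider a step with $w_t'=0$, $\|\eta_t\|_{\tilde H}^2\le0$ and $\xi_{t+1}=\lambda\xi_t$, where $|\lambda|\ge1$ and the vectors may be complex. Then $\xi_t=0$. Indeed, \eqref{eta} forces $u_t=0$ and $Lx_t=0$. Stability of $\tilde A-\tilde B_wK_2$ gives $\nu_t=0$, and detectability then gives $x_t=0$.

\medskip\noindent\textbf{Sufficiency.} The causal law sets the first block of $\tilde H\eta_t$ to zero. On that subspace $\tilde H$ is negative definite, because the Schur complement of $\hat H\succ0$ is negative definite by condition 2. The strictly causal law sets the first block of $\eta_t$ to zero, and there $\tilde H$ is negative definite because $\hat B_w^*\hat P\hat B_w\prec I$. By the observation, either law stabilizes the system. Summing \eqref{eta} gives $\sum_t\ell_t\le0$, with equality only if $\eta=0$. In that case $\xi_{t+1}=A_c\xi_t$ for all $t\in\mathbb{Z}$. No nonzero solution of such a recursion decays in both directions of time, so $\xi=0$ and $w=0$. Now \eqref{sum} gives \eqref{goal}.

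\medskip\noindent\textbf{Necessity.} By Theorem \ref{main}, $\gamma>\gamma_\star$. Consider the $N$-round game from an arbitrary state $\xi_0$, in which $u$ minimizes and $w'$ maximizes $\Lambda_N=\sum_{t=0}^{N-1}\ell_t$. In each round the maximizer moves first in the causal setting and second in the strictly causal setting.

Extend $w'$ by zero, let $w$ be the signal that produces it from rest, and put $\sigma^2=\pl(w)$. Let the minimizer superpose two trajectories. The first is the one that Theorem \ref{main} assigns to $w$. The second starts at $\xi_0$ with $u=-Kx$ and $w'=0$, and decays geometrically. By Cauchy--Schwarz, $\|w_t\|\le\sigma\sqrt{t+1}$. The first trajectory and $w'$ are outputs of stable systems driven by $w$, so they too are $O(\sigma\sqrt{t+1})$. Expanding the squares and applying \eqref{sum} to the first trajectory, we get
$$\sum_{t\ge0}\ell_t\le-(\gamma^2-\gamma_\star^2)\sigma^2+O(\sigma\|\xi_0\|)+O(\|\xi_0\|^2).$$
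Also $\ell_t\ge0$ for $t\ge N$. So there are $c,\kappa>0$, independent of $N$, $\xi_0$ and $w'$, such that this strategy guarantees
\begin{equation}\label{game}
\Lambda_N\le c\|\xi_0\|^2-\kappa\,\frac{\|w_t'\|^2}{t+1}\qquad(0\le t<N).
\end{equation}

Let $\hat P_0=0$, and let $\hat P_{N+1}$ be the right side of \eqref{are} evaluated at $\hat P_N$, with associated matrices $\tilde H_N,\hat K_N$. We show by induction that $\hat P_N$ is well defined and that $\|\xi_0\|_{\hat P_N}^2$ is the value of the game. This value is nonnegative and nondecreasing in $N$, since a round with $w_t'=0$ has $\ell_t\ge0$. Assume the claim for $N$. In the $(N+1)$-round game from $\xi_0=0$, let the maximizer open with any $w_0'$ and then play optimally. By \eqref{game}, the first control $u_0$ of our strategy satisfies
$$\|(u_0,w_0')\|_{\tilde H_N}^2\le-\kappa\|w_0'\|^2,$$
and $u_0=0$ in the strictly causal setting. The upper left block of $\tilde H_N$ is at least $I$. Its Schur complement is therefore at most $-\kappa I$, and in the strictly causal setting so is the lower right block. Hence, from any $\xi_0$, the first round is solved by completing the square, with value $\|\xi_0\|^2_{\hat P_{N+1}}$. This completes the induction.

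By \eqref{game}, $\hat P_N\preceq cI$, so $\hat P_N$ increases to a limit $\hat P\succeq0$. The block bounds pass to the limit. Thus $\tilde H$ is invertible, \eqref{are} holds, and so does condition 2 or its replacement.

It remains to verify condition 1. With $\eta_t=(u_t,w_t')+\hat K_{N-1-t}\xi_t$, telescoping gives
$$\Lambda_N=\|\xi_0\|_{\hat P_N}^2+\sum_{t=0}^{N-1}\|\eta_t\|_{\tilde H_{N-1-t}}^2 .$$
So the play $\eta=0$ is a stationary point of $\Lambda_N$ as a function of the sequences $u,w'$. Since $\Lambda_N$ is convex in $u$, its $u$ is a best response to its $w'$, and this play obeys \eqref{game}. Its payoff is nonnegative, so $\kappa\|w_t'\|^2\le c(t+1)\|\xi_0\|^2$. Letting $N\to\infty$, we see that $w_t'=O(\sqrt{t+1})$ along $\xi_t=A_c^t\xi_0$, $(u_t,w_t')=-\hat K\xi_t$. This holds for real $\xi_0$, and hence for complex $\xi_0$. If $A_c\xi_0=\lambda\xi_0$ with $|\lambda|>1$, then $w_t'=\lambda^tw_0'$ forces $w_0'=0$, and the observation gives $\xi_0=0$.
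\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Scalar systems}
Let $n=m=p=1$ and write $f=A_K$. Theorem \ref{main} gives
$$\gamma_\star=\frac{|B_uD|\,|f|^j}{\sqrt{H}\,(1-f^2)},$$
with the convention $0^0=1$. The causal controller is LQR feedback plus a linear extrapolation of the disturbance:
$$u_t=-Kx_t-\frac{B_uD}{H}\Big(w_t+\frac{f^2}{1-f^2}(w_t-w_{t-1})\Big).$$

\subsection{Why the corrections are needed}
Take $A=0$, $B_u=B_w=L=1$ and $\gamma=1$. Then \eqref{square} reads $\reg(w)=2\sum_t(u_t+w_t/2)^2$. The causal law $u_t=-w_t/2$ has no regret, and the strictly causal law $u_t=-w_{t-1}/2$ has regret $\frac12\pl(w)$. Both satisfy \eqref{goal}.

The synthetic system exists, with $\Sigma_1=\Sigma_2=2$, $P_2=\frac12I$ and $K_2=[0\ \ \frac12]$. By Proposition \ref{never}, the printed theorem nevertheless declares both problems infeasible. The matrix $\hat P=\operatorname{diag}(1,0,\frac12)$ solves \eqref{are}, with both sides of \eqref{eta} equal to $2(u_t+w_t/2)^2-(w_t-w_{t-1})^2$. For this solution, Theorem \ref{ric} returns the two laws above.

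In the strictly causal setting, relaxing stability is not enough. The printed side conditions include $\hat B_u^*\hat P\hat B_u\prec\gamma^2I$. This fails here for every solution, because the first column of $\hat A$ vanishes and so $\hat B_u^*\hat P\hat B_u=1$. The printed law $u_t=-\hat H^{-1}\hat B_u^*\hat P\hat A\xi_t$ becomes $u_t=-w_{t-1}/4$. On a disturbance equal to $1$ for $N$ consecutive rounds and $0$ otherwise, its regret is $N/8+O(1)$, while the pathlength is $2$.

\section{Appendix}
The following formula for the offline cost is used only in Section \ref{sec:riccati}. It is obtained in \cite{GH} by spectral factorization. We verify it by exhibiting the optimal trajectory.

\begin{lemma}\label{opt}
If $\mu_{t+1}=A_1\mu_t+B_ww_t$, then $OPT(w)=\sum_t\|L\mu_t\|_{\Sigma_1^{-1}}^2$.
\end{lemma}

\begin{proof}
The definitions of $P_1,K_1,\Sigma_1$ give
$$A_1P_1L^*=K_1,\qquad P_1=AP_1A_1^*+B_uB_u^*=A_1P_1A_1^*+K_1K_1^*+B_uB_u^*.$$
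Define signals
$$r_t=\Sigma_1^{-1}L\mu_t,\qquad q_t=A_1^*q_{t+1}+L^*r_t,\qquad x_t=\mu_t-P_1q_t,\qquad u_t=-B_u^*q_{t+1}.$$
Since $AP_1q_t=(P_1-B_uB_u^*)q_{t+1}+K_1L\mu_t$, the pair $(x,u)$ is a trajectory for $w$. Moreover $Lx_t=r_t-K_1^*q_{t+1}$, and so $L^*Lx_t=q_t-A^*q_{t+1}$.

Any other trajectory differs from this one by signals $(x',u')$ with $x'_{t+1}=Ax'_t+B_uu'_t$. The cross term in its cost is twice
$$\sum_t\big(x_t^*L^*Lx_t'+u_t^*u_t'\big)=\sum_t\big(q_t^*x_t'-q_{t+1}^*x_{t+1}'\big)=0,$$
so $(x,u)$ is optimal. Its stage cost is
$$\|r_t-K_1^*q_{t+1}\|^2+\|B_u^*q_{t+1}\|^2=\|r_t\|_{\Sigma_1}^2+\|q_{t+1}\|_{P_1}^2-\|q_t\|_{P_1}^2,$$
and summing over $t$ gives the formula.
\end{proof}

\end{document}
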